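\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

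\title{On the Size of Indiscernible Topology Changes\\ in Generically Weighted Networked LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state of a consensus network is indiscernible for a topology change if the nominal and the modified network generate the same state trajectory from it. Fattore and Valcher recently gave spectral tests that decide whether a given change has such states outside the consensus subspace. We ask how much can be guaranteed when the change is not given, and may remove, reweight and add links. Let the nominal graph be undirected and connected, with generic (algebraically independent) weights, and let the state excite $k\ge1$ non-consensus modes. We prove that the sparsest undirected network reproducing the trajectory has exactly $r_k$ edges, where $r_k$ is the rank of the nominal graph in the generic $k$-dimensional rigidity matroid. No choice of nominal weights gives a larger number. An indiscernible undirected change alters at least $(k+1)(k+2)/2$ links, and this is attained whenever the graph has a clique on $k+2$ nodes. A set of existing links supports an indiscernible change if and only if it is dependent in the rigidity matroid, and an example shows that this criterion fails when links can be added freely. As a consequence, four modes identify a generically weighted planar network as the unique sparsest undirected one, while three need not. We also obtain sharp bounds for generically weighted strongly connected digraphs. The results carry over to homogeneous multi-agent systems without network-invariant modes.
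\end{abstract}

\section{Introduction}

A distributed algorithm relies on its communication graph, and a fault or an attack may alter that graph while the algorithm runs. Any monitoring scheme based on the agents' states fails if the altered network produces exactly the nominal trajectory. It is therefore useful to know how many links such a change must involve, and how much of the network it can destroy.

Battistelli and Tesi \cite{BT} described the indiscernible states of a topology variation through the eigenvectors shared by the two networks. Roy and Xue \cite{RX} showed that the agent dynamics can create further indiscernible states. Hao, Wang, Duan and Chen \cite{Hao} treated directed networks by means of generalized eigenvectors. Parlangeli and Valcher \cite{PV} studied edge disconnections after setting aside the consensus states, from which no change can be seen.

Fattore and Valcher \cite{FV} developed this viewpoint for general changes. They call a change \emph{dynamically discernible} if only consensus states are indiscernible, and characterize this property by rank conditions on the Laplacian eigenvectors. For a single undirected edge, the condition is that the spectrum be simple and that every nonconstant eigenvector separate the two endpoints. For undirected graphs they also transfer the property to higher-order agents under a spectral hypothesis. They suggest looking for simpler conditions and for wider classes of variations.

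For generic weights on a connected undirected graph, the spectrum is simple \cite{PPP}, and the recent preprint \cite{PM} shows that the nonconstant eigenvectors have pairwise distinct entries. Single-edge changes are thus generically discernible. Emmrich \cite{Em} showed that the minors of the eigenvector matrix are nonzero provided that the characteristic polynomial has a large Galois group. Eigenspaces preserved when several weights increase are analyzed in \cite{BFP}.

The closest earlier work on changes of many links comes from graph sparsification. Babecki, Steinerberger and Thomas \cite{BST} study the reweighted subgraphs that share the lowest Laplacian eigenpairs with a given graph. They describe the convex set of such subgraphs and propose, as a heuristic, an edge count below which it should generically reduce to the graph itself.

The tests in \cite{BT,Hao,FV} examine one change at a time. In this article we bound all changes at once, in terms of the nominal graph and of the number $k$ of non-consensus modes excited by the state. For a connected undirected graph with generic weights, and for undirected changes, we prove the following.
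\begin{itemize}
\item A set of existing links supports an indiscernible change exactly when it is dependent in the generic $k$-dimensional rigidity matroid (Theorem~\ref{thm.rank} and Corollary~\ref{cor.criterion}). This replaces the heuristic of \cite{BST} by an exact condition.
\item When links may also be added, that criterion is false (Example~\ref{ex.star}). Nevertheless, every network that reproduces the trajectory has at least as many edges as the rigidity rank of the nominal graph, and this is attained for every graph. Every indiscernible change alters at least $\binom{k+2}{2}$ links (Theorem~\ref{thm.main}).
\end{itemize}
The matching constructions work for all positive weights, so tuning the weights cannot beat them.

The difficulty is that the eigenvectors of a sparse Laplacian are far from generic vectors. A tree has only $N-1$ parameters, the diagonal entries cannot be perturbed separately, and for a star the rows of the eigenvector matrix always lie on a rational curve. We produce suitable eigenvectors by maximizing a weighted variance over point configurations with fixed edge lengths. This device is known from the optimization of algebraic connectivity \cite{SBXD,GHW}. The resulting weights might have multiple eigenvalues, and the key step is a codimension bound for such weights that holds on every connected graph (Lemma~\ref{lem.mult}).

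Section~\ref{sec.model} sets up the consensus model. Section~\ref{sec.undir} treats undirected graphs, first for changes of existing links and then for arbitrary changes. Directed graphs are considered in Section~\ref{sec.dir} and multi-agent systems (MASs) in Section~\ref{sec.mas}. Section~\ref{sec.concl} lists open questions, and the Appendix contains the algebraic lemmas.

\medskip
\noindent{\bf Notation.} The node set is $\cV=[1,N]=\{1,\dots,N\}$, with $N\ge2$. We write $\one$ for the all-one vector, $\one_S$ for the indicator vector of $S\subseteq\cV$, and $\cH:=\{x\in\R^N:\one^\top x=0\}$. The space of $N\times k$ matrices with columns in $\cH$ is $\cH^k$. Graphs have no loops or parallel edges, and their edges have positive weights. For a pair $e=\{i,j\}$ with $i<j$, let $b_e:=\one_{\{i\}}-\one_{\{j\}}$. For any real or complex vector $w$ indexed by a set of pairs,
\[
\cL(w):=\sum_e w_e\,b_eb_e^\top .
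\]
If $w$ lists the weights of an undirected graph, this is its Laplacian. In a directed graph, an edge $(j,i)$ of weight $w_{ij}$ gives $[\cL]_{ij}=-w_{ij}$, and the rows of $\cL$ sum to zero.

A real vector is \emph{generic} if its entries are algebraically independent over $\Q$. Almost every vector is generic. We use the standard dimension theory of semialgebraic sets \cite{BCR}, including the formula for the dimension of fibers and Sard's theorem. A semialgebraic subset of $\R^m$ defined over $\Q$ contains a generic point if and only if it has dimension $m$.

\section{Indiscernible states in a generically weighted consensus model}\label{sec.model}

Let $\cG$ have edge set $\cE$, weight vector $w$ and Laplacian $\cL$, and consider
\[
\dot x(t)=-\cL x(t)\qquad\text{or}\qquad x(t+1)=(I_N-\alpha\cL)x(t),\quad\alpha>0 .
\]
A topology change $\cL\to\bar\cL$ replaces $\cG$ by a different weighted graph $\bar\cG$ on the same nodes, with edge set $\bar\cE$ and weights $\bar w$. Absent edges are given weight zero. The \emph{support} of the change is the support of $\bar w-w$.

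\begin{definition}[\cite{BT,FV}]
The graph $\bar\cG$ \emph{reproduces the trajectory} of $x_0\in\R^N$ if $\cL^tx_0=\bar\cL^tx_0$ for all integers $t\ge0$. If also $\bar\cL\ne\cL$, then $x_0$ is \emph{indiscernible} for $\cL\to\bar\cL$. The change is \emph{dynamically discernible} if all its indiscernible states lie in $\spn(\one)$.
\end{definition}

In both time domains this condition says that the two state trajectories coincide. Throughout the article $\cL$ is diagonalizable and $0$ is a simple eigenvalue. By a \emph{mode} we mean an eigenvector for a nonzero eigenvalue. Each state has a decomposition
\[
x_0=c\one+v_1+\dots+v_k,
\]
unique up to order, in which the $v_j$ are modes with distinct eigenvalues $\lambda_1,\dots,\lambda_k$. We say that $x_0$ \emph{excites $k$ modes} and call $P:=[v_1\ \cdots\ v_k]$ its \emph{modal matrix}. The $i$-th row of $P$ is denoted by $p_i$.

\begin{lemma}\label{lem.basic}
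The graph $\bar\cG$ reproduces the trajectory of $x_0$ if and only if $(\bar\cL-\cL)P=0$.
\end{lemma}
\begin{proof}
By induction on $t$, the trajectories coincide if and only if $(\bar\cL-\cL)\cL^tx_0=0$ for all $t\ge0$. This reads $\sum_j\lambda_j^t(\bar\cL-\cL)v_j=0$, and the $\lambda_j$ are distinct.
\end{proof}

\begin{assumption}\label{ass.gen}
The nominal weight vector $w\in\R^{\cE}$ is generic.
\end{assumption}

No genericity is required of $\bar w$, which may depend on $w$ and on $x_0$. Lemma~\ref{lem.galois} in the Appendix shows that, for generic weights on a connected undirected graph or a strongly connected digraph, $\cL$ has $N-1$ distinct nonzero eigenvalues. It also shows that every permutation of them is induced by an automorphism of their splitting field over $\Q(w)$. We record two consequences. The argument for the first is that of \cite{Em}.

\begin{lemma}\label{lem.gen}
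Let $\cG$ be undirected and connected, or directed and strongly connected, and let Assumption~\ref{ass.gen} hold. Let $P=[v_1\ \cdots\ v_k]$ consist of $k\ge1$ modes with distinct eigenvalues $\lambda_1,\dots,\lambda_k$.
\begin{itemize}
\item[i)] Any $k+1$ rows of $P$ are affinely independent.
\item[ii)] If $y$ has entries in $\Q(w,\lambda_1,\dots,\lambda_{k-1})$ and $y^\top P=0$, then $y^\top v=0$ for every mode $v$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose an eigenvector for one nonzero eigenvalue $\lambda$ with entries in $\Q(w,\lambda)$. Its conjugates give eigenvectors for all the nonzero eigenvalues, and the Galois group permutes them as it permutes the eigenvalues. Rescaling the columns of $P$, we may assume that they are among these vectors.

i) Together with $\one$, these vectors form a nonsingular $N\times N$ matrix. Any $k+1$ of its rows have rank $k+1$, so on these rows $\one$ and some $k$ modes form a nonzero minor. By conjugation, the same holds for any $k$ modes.

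ii) The automorphisms fixing $\lambda_1,\dots,\lambda_{k-1}$ fix $y$, and they send $v_k$ to each of the remaining modes.
\end{proof}

\section{Lower bounds for undirected graphs}\label{sec.undir}

In this section all graphs are undirected and $\cG$ is connected. For $\delta=\bar w-w$, the condition of Lemma~\ref{lem.basic} is
\begin{equation}\label{eq.stress}
\cL(\delta)P=0,\qquad\text{that is,}\qquad\sum_{j\ne i}\delta_{\{i,j\}}(p_i-p_j)=0\quad\forall\,i\in\cV .
\end{equation}
In rigidity theory, a solution $\delta$ is called an equilibrium \emph{stress} of the points $p_1,\dots,p_N\in\R^k$.

\begin{definition}
For a set $\cF$ of pairs and $P\in\R^{N\times k}$, let
\[
\rho_P(\cF):=\dim\spn\{b_eb_e^\top P:e\in\cF\},\qquad r_k(\cF):=\max_{P\in\R^{N\times k}}\rho_P(\cF).
\]
The set $\cF$ is \emph{$k$-independent} if $r_k(\cF)=|\cF|$, and \emph{$k$-dependent} otherwise. The \emph{closure} $\cl_k(\cF)$ consists of the pairs $e$ with $r_k(\cF\cup\{e\})=r_k(\cF)$.
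\end{definition}

The stresses of $P$ supported in $\cF$ form a space of dimension $|\cF|-\rho_P(\cF)$. A $k$-independent set is also $(k+1)$-independent, since appending a column to $P$ creates no stress. The function $r_k$ is the rank function of the generic $k$-dimensional rigidity matroid, and involves no weights. We use the following classical facts, for which see \cite{GSS,Wh}.
\begin{itemize}
\item[(R1)] A set of pairs on $\nu\ge k$ nodes has $r_k\le k\nu-\binom{k+1}{2}$, with equality for the complete graph. In particular, the complete graph on $k+2$ nodes is $k$-dependent.
\item[(R2)] The $1$-independent sets are the forests. A set is $2$-independent if and only if each nonempty subset touching $\nu$ nodes has at most $2\nu-3$ elements (Pollaczek-Geiringer, Laman).
\item[(R3)] Planar graphs are $3$-independent (Gluck).
\item[(R4)] Joining a new node to all nodes of a $k$-independent graph gives a $(k+1)$-independent graph (Whiteley).
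\end{itemize}

For $\cS\subseteq\R^{\cE}$ we also introduce
\begin{equation}\label{eq.M}
\cM_k(\cE,\cS):=\{(u,P,\lambda)\in\cS\times\cH^k\times\R^k:\ \cL(u)P=P\diag(\lambda),\ \lambda_i\ne\lambda_j\text{ for }i\ne j\}.
\end{equation}
Here the weights $u$ may have any sign and $P$ may have zero columns.

\subsection{Changes of existing links and insertion of one link}

\begin{theorem}\label{thm.rank}
Let $\cG$ be undirected and connected, let Assumption~\ref{ass.gen} hold, and let $P$ consist of any $k\ge1$ modes with distinct eigenvalues. Then
\[
\rho_P(\cF)=r_k(\cF)
\]
for every set $\cF$ of pairs having at most one element outside $\cl_k(\cE)$, and in particular for every $\cF\subseteq\cE$.
\end{theorem}
\begin{proof}
We prove the statement for generic real weights of any sign. Put $m:=|\cE|$ and $r:=r_k(\cE)$. Call $X\in\cH^k$ \emph{regular} if $\rho_X(\cF)=r_k(\cF)$ for all $\cF\subseteq\cE$. Adding multiples of $\one$ to the columns does not affect $\rho_X$, so the regular matrices form a nonempty Zariski open subset of $\cH^k$.

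\emph{Step 1: edge lengths that force regularity.} Define
\[
\ell_{\cF}:\cH^k\to\R^{\cF},\qquad\ell_{\cF}(X):=(\|X^\top b_e\|^2)_{e\in\cF}.
\]
The adjoint of its differential at $X$ is $u\mapsto2\cL(u)X$, so the differential has rank $\rho_X(\cF)$. By the semialgebraic Sard theorem, the image $D_{\cF}$ of $\{X:\rho_X(\cF)<r_k(\cF)\}$ under $\ell_{\cF}$ has dimension less than $r_k(\cF)$. On the regular set, $\ell_{\cF}$ has constant rank $r_k(\cF)$. Hence the semialgebraic set $\ell_{\cF}^{-1}(D_{\cF})$ has empty interior and is nowhere dense.

Choose an open ball $O$ of regular matrices that avoids these sets for all $\cF\subseteq\cE$, and let $Y:=\ell_{\cE}(O)$. Then $\dim Y=r$. Since $\ell_{\cE}$ determines each $\ell_{\cF}$, every $X\in\cH^k$ with $\ell_{\cE}(X)\in Y$ is regular, whether or not it lies in $O$.

\emph{Step 2: regular eigenvectors.} Fix $y\in Y$ and $\lambda\in\R^k$ with distinct entries. The fiber $\ell_{\cE}^{-1}(y)$ is nonempty. It is compact because $\cG$ is connected and the columns sum to zero. Since $\ell_{\cE}$ has constant rank near the fiber, the fiber is a manifold whose tangent space is the kernel of the differential. Let $X=[\xi_1\ \cdots\ \xi_k]$ maximize $\sum_j\lambda_j\|\xi_j\|^2$ on it. The gradient $2X\diag(\lambda)$ then lies in the range of the adjoint, that is,
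\[
\cL(u)X=X\diag(\lambda)\qquad\text{for some }u\in\R^{\cE}.
\]
The solutions $u$ form an affine space of dimension $m-r$.

Let $Z$ be the set of $(u,X,\lambda)\in\cM_k(\cE,\R^{\cE})$ with $\ell_{\cE}(X)\in Y$. We have shown that the map $(u,X,\lambda)\mapsto(\ell_{\cE}(X),\lambda)$ on $Z$ has an image of dimension $r+k$, and that all its nonempty fibers have dimension at least $m-r$. Thus $\dim Z\ge m+k$. By Lemma~\ref{lem.dim}, the projection of $Z$ to $\R^{\cE}$ has dimension $m$. So $Z$ contains a triple $(u,X,\lambda)$ with $u$ generic.

The nonzero columns of this $X$ are modes of $\cL(u)$ with distinct eigenvalues. Replace the zero columns, if any, by further modes, which is possible because $k\le N-1$. This creates no stress. Hence some $k$ modes of $\cL(u)$ with distinct eigenvalues form a regular matrix.

\emph{Step 3: all generic weights and all modes.} The isomorphism $\Q(u)\to\Q(w)$ with $u\mapsto w$ extends to the splitting fields of the characteristic polynomials. By Lemma~\ref{lem.galois}, the extension can be chosen to send the $k$ eigenvalues of Step 2 to those of $P$. Eigenvectors can be scaled to have entries in these fields, and field isomorphisms preserve ranks. Therefore $P$ is regular. This proves the claim for $\cF\subseteq\cE$.

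\emph{Step 4: other pairs.} Let $\cE'\supseteq\cE$ be the set of pairs $e$ with $\rho_P(\cE\cup\{e\})=r$. For each $e\in\cE'\setminus\cE$ choose a stress $\delta^e$ of $P$, supported in $\cE\cup\{e\}$, with $\delta^e_e=1$ and with entries algebraic over $\Q(w)$. Choose real numbers $t_e$ algebraically independent over $\Q(w)$, and set $w':=w+\sum_et_e\delta^e\in\R^{\cE'}$. Then $\cL(w')P=\cL P$.

The vector $w'$ is generic. Indeed, let $g$ be a nonzero rational polynomial on $\R^{\cE'}$, and let $g_0$ be its part of lowest total degree in the variables indexed by $\cE'\setminus\cE$. As a polynomial in $t$, the expression $g(w+\sum_et_e\delta^e)$ has lowest part $g_0(w,t)$, which is nonzero. Hence $g(w')\ne0$.

Applying Steps 1--3 to $(\cE',w')$ gives $\rho_P(\cF)=r_k(\cF)$ for all $\cF\subseteq\cE'$. In particular $r_k(\cE')=r$, so $\cE'\subseteq\cl_k(\cE)$. The reverse inclusion follows from $\rho_P\le r_k$. Finally, if $\cF\subseteq\cE'$ and $e\notin\cE'$, then
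\[
\rho_P(\cF\cup\{e\})=\rho_P(\cF)+1=r_k(\cF)+1\ge r_k(\cF\cup\{e\}),
\]
and equality follows.
\end{proof}

\begin{corollary}\label{cor.criterion}
Let $\cG$ be undirected and connected, let Assumption~\ref{ass.gen} hold, and let $k\in[1,N-1]$. For $\cF\subseteq\cE$, the statements below are equivalent.
\begin{itemize}
\item[i)] Some state exciting $k$ modes is indiscernible for some change supported in $\cF$.
\item[ii)] $\cF$ is $k$-dependent.
\item[iii)] For all positive weights on $\cE$, generic or not, every state exciting $k$ modes is indiscernible for some change that is supported in $\cF$ and disconnects an edge.
\end{itemize}
Moreover, let $x_0$ excite $k$ modes of $\cG$ and let $e\notin\cE$. There is a change with $\bar\cE\setminus\cE=\{e\}$ for which $x_0$ is indiscernible if and only if $e\in\cl_k(\cE)$.
\end{corollary}
\begin{proof}
$i)\Rightarrow ii)$ By \eqref{eq.stress} we have $\rho_P(\cF)<|\cF|$, and Theorem~\ref{thm.rank} applies.

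$ii)\Rightarrow iii)$ Every modal matrix satisfies $\rho_P(\cF)\le r_k(\cF)<|\cF|$, so it has a nonzero stress $\delta$ supported in $\cF$. We may assume that $\delta$ has a negative entry. Take $\bar w=w+t\delta$ with the largest $t$ that keeps $\bar w$ nonnegative.

$iii)\Rightarrow i)$ States exciting $k$ modes exist because the spectrum of $\cL$ is simple.

For the last claim, a stress supported in $\cE\cup\{e\}$ with $\delta_e>0$ exists if and only if $\rho_P(\cE\cup\{e\})=\rho_P(\cE)$. By Theorem~\ref{thm.rank} this means $e\in\cl_k(\cE)$. A small positive multiple of such a stress keeps all weights nonnegative.
\end{proof}

\begin{remark}
Consider generic weights. By (R2), all changes supported in $\cF\subseteq\cE$ are dynamically discernible if and only if $\cF$ is a forest. This is exactly how far the single-edge statement obtained from \cite{FV,PM} extends among existing links. By (R3), a state exciting three modes discerns all changes of existing links in a planar network.

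In our indexing, the heuristic of \cite[Section~4.1]{BST} predicts that no other reweighted subgraph has the same $k$ lowest modes and eigenvalues when $|\cE|\le kN-\binom{k+1}{2}$. For a fixed graph with generic weights, this conclusion holds if and only if $\cE$ is $k$-independent. To see this, use Corollary~\ref{cor.criterion} and note that a small stress preserves the order of the eigenvalues.
\end{remark}

\begin{example}
The triangle with $(w_{12},w_{13},w_{23})=(20,4,10)$ has the modes $(-2,-1,3)^\top$ and $(4,-5,1)^\top$, with eigenvalues $20$ and $48$. By the test in \cite[Section~2.2]{FV}, every single-edge change is dynamically discernible. A triangle is $1$-dependent, however. The weights $(0,8,5)$ disconnect its heaviest edge and preserve the first eigenpair.
\end{example}

The restriction on $\cF$ in Theorem~\ref{thm.rank} cannot simply be dropped, even though added links must have positive weights. The next example uses the classical flexibility of bipartite frameworks on a quadric \cite{BR}.

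\begin{example}\label{ex.star}
Let $\cG$ be the star with center $9$, leaves $1,\dots,8$ and any weights $0<w_1<\dots<w_8$. We exhibit a state exciting three modes that is indiscernible for a change with $3$-independent support.

Each root $\lambda$ of $1+\sum_iw_i/(w_i-\lambda)=0$ is an eigenvalue, and its mode equals $1$ at the center and $w_i/(w_i-\lambda)$ at leaf $i$. There is a root $\lambda_j$ in $(w_{2j},w_{2j+1})$ for $j=1,2,3$. Let $x_0$ be the sum of these three modes, and put $\pi(s):=\prod_{j=1}^3(s-\lambda_j)$. Since $p_i-p_9=(\lambda_j/(w_i-\lambda_j))_j$, an invertible affine map sends the rows of $P$ to
\[
y_9=0,\qquad y_i=(1,w_i,w_i^2)^\top/\pi(w_i),\quad i\in[1,8].
\]
Such a map preserves stresses.

Let $I$ and $J$ be the sets of odd and even leaves, and let $K$ be the set of pairs joining $I$ to $J$. For $H\subseteq K$, let $\widehat H$ be $H$ together with the edges from the center to the leaves touched by $H$. Put $\gamma_i:=\pi(w_i)/\prod_{l}(w_i-w_l)$, where $l$ runs over the other three leaves of the same parity as $i$. Interlacing gives $\gamma_i>0$, and Lagrange interpolation gives $\sum_{i\in I}\gamma_iy_i=\sum_{j\in J}\gamma_jy_j=0$. So there is a stress that equals $\gamma_i\gamma_j$ on each $\{i,j\}\in K$. Its value on $\{i,9\}$ is minus the sum of its other values at $i$.

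Among the nonzero stresses supported in $\widehat K$ and nonnegative on $K$, choose $\delta$ whose support meets $K$ in a minimal set $H$. Then $\delta$ is supported in $\widehat H$. For small $t>0$, the weights $w+t\delta$ define a change for which $x_0$ is indiscernible. Any two of $y_1,\dots,y_8$ are linearly independent, so the star alone carries no nonzero stress and $|H|\ge2$.

If $H'\subsetneq H$, then $\widehat{H'}$ carries no nonzero stress, since subtracting a suitable multiple of it from $\delta$ would contradict minimality. By (R1), every nonempty such $H'$ touching $\nu'$ leaves has $|H'|\le2\nu'-3$. It also follows that $\rho_P(\widehat H)\ge|H|+\nu-1$, where $\nu$ is the number of leaves touched by $H$.

Let $Q$ be the symmetric matrix with $(1,s,s^2)Q(1,t,t^2)^\top=(s-t)^2$. Set $\phi_i:=Qy_i$ on $I$, $\phi_j:=-Qy_j$ on $J$, and $\phi_9:=0$. The quantity $(y_i-y_j)^\top(\phi_i-\phi_j)$ vanishes for all pairs in $\widehat K$, but not for two leaves of the same parity. The set $H$ touches two such leaves, and adding their pair to $\widehat H$ therefore raises $\rho_P$. By (R1), $|H|+\nu\le3(\nu+1)-6$, that is, $|H|\le2\nu-3$. Thus $H$ is $2$-independent by (R2), and $\widehat H$ is $3$-independent by (R4).
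\end{example}

\subsection{Arbitrary topology changes}

Example~\ref{ex.star} shows that added links can exploit the special position of the modes. The main result of the article says that they still cannot produce a network sparser than the rigidity rank.

\begin{theorem}\label{thm.main}
Let $\cG$ be undirected and connected, let Assumption~\ref{ass.gen} hold, and let $x_0$ excite $k\ge1$ modes. Let $\bar\cG$ be any undirected graph on $\cV$ that reproduces the trajectory of $x_0$.
\begin{itemize}
\item[i)] $\bar\cG$ is connected and $|\bar\cE|\ge r_k(\bar\cE)\ge r_k(\cE)$.
\item[ii)] If $\bar\cL\ne\cL$, the support of the change has at least $\binom{k+2}{2}$ elements.
\item[iii)] If $\bar\cL\ne\cL$, $k\ge2$ and $\cE$ is $(k-1)$-independent, then $|\bar\cE|>|\cE|$.
\end{itemize}
Conversely, take arbitrary positive weights on $\cE$ and any state exciting $k$ modes. Some reweighted subgraph of $\cG$ with at most $r_k(\cE)$ edges reproduces its trajectory. If $\cG$ has a clique on $k+2$ nodes, the state is indiscernible for a change of at most $\binom{k+2}{2}$ links.
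\end{theorem}
\begin{proof}
\emph{The converse.} The polyhedron $\{u\in\R^{\cE}:u\ge0,\ \cL(u)P=\cL P\}$ contains $w$, and its equations have rank $\rho_P(\cE)\le r_k(\cE)$. A basic feasible solution has at most that many nonzero entries. The claim about cliques follows from (R1) and Corollary~\ref{cor.criterion}.

i) Let $S$ be the node set of a component of $\bar\cG$. Then $0=\one_S^\top\bar\cL v_1=\lambda_1\one_S^\top v_1$. By Lemma~\ref{lem.gen}\,ii), applied to $v_1$ alone, $\one_S$ is orthogonal to all modes. Hence $S=\cV$.

Put $m:=|\cE|$ and $r:=r_k(\cE)$. We claim that every semialgebraic set $\cS\subseteq\R^{\bar\cE}$ that is defined over $\Q$ and contains $\bar w$ satisfies
\begin{equation}\label{eq.claim}
\dim\cM_k(\bar\cE,\cS)\ge r+k .
\end{equation}
Let $\Pi$ be the projection of $\cM_k(\bar\cE,\cS)$ to its last two components. Let $Z$ be the set of $(u,X,\lambda)\in\cM_k(\cE,\R^{\cE})$ such that $(X,\lambda)\in\Pi$, $\rho_X(\cE)=r$, and no column of $X$ is zero. For fixed $(X,\lambda)$, the admissible $u$ lie in an affine space of dimension $m-r$. Therefore
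\[
\dim Z\le\dim\Pi+m-r .
\]
By Theorem~\ref{thm.rank}, the projection of $Z$ to $\R^{\cE}$ contains $w$. It is defined over $\Q$, so it has dimension $m$. Its nonempty fibers have dimension at least $k$, since the columns of $X$ can be rescaled. Thus $\dim Z\ge m+k$, and \eqref{eq.claim} follows.

Taking $\cS=\R^{\bar\cE}$ and applying Lemma~\ref{lem.dim} gives $|\bar\cE|\ge r$. This holds for every graph that reproduces the trajectory. As in the converse, $\bar\cG$ has a reweighted subgraph with at most $r_k(\bar\cE)$ edges that reproduces it. Hence $r_k(\bar\cE)\ge r$.

ii) By \eqref{eq.stress} and Lemma~\ref{lem.gen}\,i), a node that belongs to a pair of the support belongs to at least $k+1$ of them. The support therefore touches at least $k+2$ nodes and has at least $(k+1)(k+2)/2$ elements.

iii) Here $r=m$. Suppose that $|\bar\cE|\le m$, so that $|\bar\cE|=r$ by i). If $\bar w$ lay on a hypersurface $\cS$ defined over $\Q$, Lemma~\ref{lem.dim} would contradict \eqref{eq.claim}. So $\bar w$ is generic, and Lemma~\ref{lem.gen} applies to $\bar\cG$.

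Scale $v_1,\dots,v_{k-1}$, which are modes of $\bar\cL$, to have entries in $\mathbb K:=\Q(\bar w,\lambda_1,\dots,\lambda_{k-1})$. By Theorem~\ref{thm.rank} for $\cG$, these $k-1$ modes have no nonzero stress supported in $\cE$. Hence $w$ is the unique solution $u\in\R^{\cE}$ of
\[
\cL(u)v_j=\lambda_jv_j,\qquad j\in[1,k-1],
\]
and its entries lie in $\mathbb K$. Each row of $\cL-\bar\cL$ thus has entries in $\mathbb K$ and annihilates $P$. By Lemma~\ref{lem.gen}\,ii), it annihilates all modes of $\bar\cL$. It also annihilates $\one$, so $\cL=\bar\cL$, a contradiction.
\end{proof}

This determines, to within one, how many modes are needed to identify a network from a single trajectory when only its number of edges is known.

\begin{corollary}\label{cor.modes}
Let $\cG$ be undirected and connected, let Assumption~\ref{ass.gen} hold, and let $x_0$ excite $k\ge1$ modes. Let $h$ be the least positive integer for which $\cE$ is $h$-independent. Among the undirected graphs reproducing the trajectory of $x_0$:
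\begin{itemize}
\item[i)] if $k<h$, some graph has fewer edges than $\cG$;
\item[ii)] if $k=h$, none has fewer edges, but another one has equally many whenever $\cl_h(\cE)\ne\cE$;
\item[iii)] if $k>h$, then $\cG$ is the unique sparsest one.
\end{itemize}
In particular, two modes give uniqueness for trees and four modes give it for planar graphs. Neither number can be lowered.
\end{corollary}
\begin{proof}
Of i)--iii), only the second half of ii) is not contained in Theorem~\ref{thm.main}. Take $e\in\cl_h(\cE)\setminus\cE$ and a stress $\delta$ supported in $\cE\cup\{e\}$ with $\delta_e>0$. The rows of $P$ are distinct and $\sum_f\delta_f\|P^\top b_f\|^2=0$, so $\delta$ has a negative entry. Move along $\delta$ until a weight vanishes. This adds one edge and removes at least one.

The values two and four follow from (R2) and (R3). A tree with $N\ge3$ has $h=1$, and a planar triangulation with $N\ge5$ has $h=3$. In both cases the graph is not complete, while $\cl_h(\cE)$ is complete by (R1). So ii) applies.
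\end{proof}

\begin{example}
The lower bounds need a hypothesis on the weights. The graph in \cite[Example~3]{FV} has edges $12,14,15,23,35,45$, unit weights and simple spectrum. The vectors with $x_1=x_5$ and $x_2=x_3$ form an invariant subspace spanned by $\one$ and two modes. All of them are indiscernible for the disconnection of the edge $23$. With generic weights on the same graph, which is $2$-independent, a state exciting two modes discerns every change of existing links and every change of fewer than six links.
\end{example}

\section{Lower bounds for directed graphs}\label{sec.dir}

In a directed graph the rows of the Laplacian can be changed separately. The quadratic bound of Theorem~\ref{thm.main} then becomes linear.

\begin{theorem}\label{thm.dir}
Let $\cG$ be a strongly connected digraph with in-degrees $d_1,\dots,d_N$, let Assumption~\ref{ass.gen} hold, and let $x_0\in\R^N$ excite $k\ge1$ modes.
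\begin{itemize}
\item[i)] Suppose that a digraph $\bar\cG$ reproduces the trajectory of $x_0$, and that row $i$ of $\bar\cL-\cL$ is nonzero. Then at least $k+1$ weights into $i$ have changed, and $i$ has in-degree at least $k$ in $\bar\cG$.
\item[ii)] A set $\cF\subseteq\cE$ contains the support of a change for which $x_0$ is indiscernible if and only if $k+1$ of its edges enter the same node.
\item[iii)] The least number of edges of a digraph reproducing the trajectory is $\sum_i\min\{d_i,k\}$.
\end{itemize}
\end{theorem}
\begin{proof}
i) Row $i$ of the condition in Lemma~\ref{lem.basic} is
\begin{equation}\label{eq.row}
\sum_{j\ne i}(\bar w_{ij}-w_{ij})(p_i-p_j)=0 .
\end{equation}
By Lemma~\ref{lem.gen}\,i), any $k$ of the vectors $p_i-p_j$ are independent, which gives the first claim. Suppose that $i$ has in-degree at most $k-1$ in $\bar\cG$. By the same lemma, the first $k-1$ coordinates of \eqref{eq.row} determine the weights of these incoming edges uniquely. (For $k=1$ there are no such edges.) So row $i$ of $\bar\cL-\cL$ has entries in $\Q(w,\lambda_1,\dots,\lambda_{k-1})$. By Lemma~\ref{lem.gen}\,ii), it annihilates every mode. It also annihilates $\one$, so it is zero, a contradiction.

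ii) and iii) Necessity in ii) and the lower bound in iii) follow from i). Since $x_0$ is real, the column space of $P$ has a real basis. Thus \eqref{eq.row} amounts to $k$ real linear equations. They have a nonzero solution $\bar w-w$ supported on any $k+1$ existing edges into $i$, and it can be scaled to keep the weights positive. A basic feasible solution on the existing edges into $i$ has at most $\min\{d_i,k\}$ nonzero weights.
\end{proof}

\section{Indiscernible topology changes in MASs}\label{sec.mas}

We finally consider the homogeneous MAS of \cite{FV},
\begin{equation}\label{eq.mas}
x(t+1)=(I_N\otimes A-\cL\otimes B)x(t),\qquad A,B\in\R^{n\times n}.
\end{equation}
A state is indiscernible if replacing $\cL$ by $\bar\cL$ leaves its trajectory unchanged. When $\cL$ has simple spectrum, every state can be written as
\begin{equation}\label{eq.masstate}
x_0=\one\otimes z_0+\sum_{j=1}^kv_j\otimes z_j,\qquad z_1,\dots,z_k\ne0,
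\end{equation}
where the $v_j$ are modes with distinct eigenvalues. We again say that $x_0$ excites $k$ modes.

\begin{assumption}\label{ass.agent}
No $\mu\in\C$ is an eigenvalue of $A-\epsilon B$ for all $\epsilon\in\R$.
\end{assumption}

This says that there are no network-invariant modes in the sense of \cite{XR}. It is equivalent to the spectral hypothesis of the theorem in \cite[Section~4.2]{FV}, and it holds when $B$ is nonsingular. The following proof adapts the shift argument used there.

\begin{proposition}\label{prop.mas}
Let $\cL$ have simple spectrum and let Assumption~\ref{ass.agent} hold. The state \eqref{eq.masstate} is indiscernible for $\cL\to\bar\cL$ if and only if $(\bar\cL-\cL)v_j=0$ for all $j\in[1,k]$.
\end{proposition}
\begin{proof}
Put $\Delta:=\bar\cL-\cL$ and $\Phi:=I_N\otimes A-\cL\otimes B$. Over $\C$, the indiscernible states form the largest $\Phi$-invariant subspace $U$ of $\ker(\Delta\otimes B)$. Let $U_0$ be the sum of the spaces $v\otimes\C^n$ over the eigenvectors $v$ of $\cL$ with $\Delta v=0$, and let $U_1$ be the sum over the other eigenvectors. These spaces are complementary and $\Phi$-invariant, and $U_0\subseteq U$. It suffices to show that $U\cap U_1=\{0\}$.

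Otherwise $U\cap U_1$ contains an eigenvector $\sum_ju_j\otimes\zeta_j$ of $\Phi$, with eigenvalue $\mu$. Here $\cL u_j=\theta_ju_j$, the $\theta_j$ are distinct, $\Delta u_j\ne0$ and $\zeta_j\ne0$. By Assumption~\ref{ass.agent}, we can choose $\epsilon$ different from all $\theta_j$ such that $M:=A-\mu I_n-\epsilon B$ is nonsingular. Then $M\zeta_j=(\theta_j-\epsilon)B\zeta_j$. So the $\zeta_j$ are eigenvectors of $M^{-1}B$ for distinct nonzero eigenvalues, and the vectors $B\zeta_j$ are linearly independent. This contradicts $\sum_j\Delta u_j\otimes B\zeta_j=0$.
\end{proof}

The condition in Proposition~\ref{prop.mas} is that of Lemma~\ref{lem.basic}. Hence, under Assumption~\ref{ass.agent}, all statements about generic weights in Corollaries~\ref{cor.criterion} and~\ref{cor.modes} and Theorems~\ref{thm.main} and~\ref{thm.dir} hold for \eqref{eq.mas}, whatever the agent dimension.

\section{Conclusions}\label{sec.concl}

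For a connected undirected network with generic weights, a trajectory exciting $k$ modes certifies that at least $r_k(\cE)$ undirected links are present, whatever links may have been added. It cannot certify more, for any choice of weights. The same rank function decides which sets of existing links can be changed without trace. For generically weighted strongly connected digraphs, the in-degrees take its place.

All results concern exact measurements of the full state, and they give no estimate of the distance between two trajectories that differ. Two questions about added links also remain open. We do not know whether Theorem~\ref{thm.rank} holds for sets with two pairs outside the closure. Nor do we know whether every sparsest network reproducing the trajectory is contained in $\cl_k(\cE)$. A positive answer to the latter would settle the remaining case of Corollary~\ref{cor.modes}.

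\appendix
\section{Appendix}

Throughout, $q:=N-1$. The lemmas below do not rely on the results of the previous sections.

\begin{lemma}\label{lem.tree}
Let $\cT$ be the edge set of a spanning tree, let $D$ have columns $b_e$, $e\in\cT$, and put $K:=D^\top D$ and $C:=K^{-1}$.
\begin{itemize}
\item[i)] For $u\in\C^{\cT}$, the restriction of $\cL(u)$ to the complexification of $\cH$ is similar to $\diag(u)K$.
\item[ii)] $C$ is rational and positive definite, and none of its entries is zero.
\item[iii)] Let $M$ be a real positive definite matrix and $z$ a complex vector. The number of nonzero eigenvalues of $M\diag(z)$, counted with multiplicity, equals the number of nonzero entries of $z$. The spectral radius is at least $c\|z\|$, for some $c>0$ depending only on $M$.
\end{itemize}
\end{lemma}
\begin{proof}
i) The columns of $D$ are a basis of $\cH$, and $\cL(u)D=D\diag(u)K$.

ii) $C$ is the Gram matrix of the columns $g_e$ of $DK^{-1}$, which form the basis of $\cH$ dual to the $b_e$. Hence $g_e=\pm(\one_S-\frac{|S|}{N}\one)$, where $S$ is either component of the tree with $e$ removed. For $e\ne f$, the corresponding components $S,S'$ can be chosen disjoint. Then $C_{ef}=\pm|S||S'|/N\ne0$.

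iii) If $S$ is the support of $z$, the characteristic polynomial is a power of $s$ times that of the nonsingular matrix $M_{SS}\diag(z_S)$. The spectral radius is therefore positive on the unit sphere. It is also continuous and homogeneous.
\end{proof}

The properness expressed by iii) is familiar from the multiplicative inverse eigenvalue problem \cite{Fr}. The next lemma plays, for Laplacians on a fixed graph, the role of the von Neumann--Wigner count \cite{vNW} for unstructured matrices.

\begin{lemma}\label{lem.mult}
Let $(\cV,\cE)$ be undirected and connected, and let $d\in[1,q-1]$. The set of $u\in\R^{\cE}$ for which $\cL(u)|_{\cH}$ has exactly $q-d$ distinct eigenvalues has dimension at most $|\cE|-d-1$.
\end{lemma}
\begin{proof}
Put $h:=q-d$. Let $W(\cE)$ be the set of $u\in\C^{\cE}$ for which the minimal polynomial of $\cL(u)$ on the complexification of $\cH$ has degree at most $h$. It is an algebraic cone and contains the set in question. We show that its complex codimension is at least $d+1$.

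Let $\cT\subseteq\cE$ be a spanning tree. Every irreducible component of $W(\cE)$ contains the origin. So intersecting it with the coordinate subspace $\C^{\cT}$ lowers its dimension by at most $|\cE|-q$. It thus suffices to prove that $\dim W(\cT)<h$.

Suppose that a component $Z$ of $W(\cT)$ has dimension at least $h$. Let $\chi(u)$ be the characteristic polynomial of $\diag(u)K$. By Lemma~\ref{lem.tree}\,iii), the polynomial map $\chi$ is proper. Its fibers are compact affine varieties, hence finite. Therefore $\chi(Z)$ is a closed irreducible variety of dimension at least $h$. It lies in the union of the sets
\[
\Big\{\prod_{i=1}^h(s-\mu_i)^{a_i}:\ \mu\in\C^h\Big\},\qquad a_1\ge\dots\ge a_h\ge1,\quad\sum_ia_i=q .
\]
Each of these finitely many sets is a closed irreducible variety of dimension $h$, so $\chi(Z)$ equals one of them. For that one, $a:=a_1\ge2$, because $h<q$.

For each integer $t\ge1$, choose $u(t)\in Z$ corresponding to $\mu_1=1$ and $\mu_i=it$ for $i\in[2,h]$. The matrix $\diag(u(t))K$ has $h$ distinct nonzero eigenvalues and a minimal polynomial of degree at most $h$. It is therefore nonsingular and diagonalizable. Its inverse is $C\diag(z(t))$, where $z_e(t)=1/u_e(t)$, and has spectral radius $1$. By Lemma~\ref{lem.tree}\,iii), a subsequence of $z(t)$ converges to some $z$. In the limit,
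\[
\det(sI-C\diag(z))=(s-1)^as^{q-a},\qquad\dim\ker(C\diag(z)-I)\ge a .
\]
By Lemma~\ref{lem.tree}\,iii) again, the support $S$ of $z$ has exactly $a$ elements. The columns of $C\diag(z)$ outside $S$ vanish, so restriction to $S$ maps the above kernel injectively into $\ker(C_{SS}\diag(z_S)-I_a)$. Hence $C_{SS}\diag(z_S)=I_a$, and $C_{SS}$ is diagonal. Since $a\ge2$, this contradicts Lemma~\ref{lem.tree}\,ii).
\end{proof}

\begin{lemma}\label{lem.dim}
Let $(\cV,\cE)$ be undirected and connected, and let $\cS\subseteq\R^{\cE}$ be semialgebraic. The set \eqref{eq.M} satisfies $\dim\cM_k(\cE,\cS)\le|\cE|+k$, and the inequality is strict if $\dim\cS<|\cE|$.
\end{lemma}
\begin{proof}
Fix $u$ such that $\cL(u)|_{\cH}$ has $q-d$ distinct eigenvalues. For each $j$ there are two cases. If $\lambda_j$ is not one of these eigenvalues, column $j$ of $P$ is zero and $\lambda_j$ contributes one parameter. If $\lambda_j$ is an eigenvalue of multiplicity $a_j$, column $j$ contributes $a_j$ parameters. The $\lambda_j$ are distinct, so the sum of $a_j-1$ over the indices of the second kind is at most $d$. The fiber over $u$ therefore has dimension at most $k+d$.

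The part of $\cM_k(\cE,\cS)$ with $d=0$ has dimension at most $\dim\cS+k$. By Lemma~\ref{lem.mult}, each part with $d\ge1$ has dimension at most $(|\cE|-d-1)+(k+d)=|\cE|+k-1$.
\end{proof}

\begin{lemma}\label{lem.galois}
Let $(\cV,\cE)$ be undirected and connected, or directed and strongly connected. For generic real weights $w$ of any sign, $\det(sI-\cL)/s$ has $q$ distinct nonzero roots, and its Galois group over $\Q(w)$ is the symmetric group $S_q$.
\end{lemma}
\begin{proof}
We may treat the weights as indeterminates. We use two standard facts. First, suppose that setting some indeterminates to zero preserves the degree in $s$ of a polynomial and gives a separable polynomial. Then the original polynomial is separable, and its Galois group contains that of the specialization as a permutation group \cite{vdW}. Second, a transitive subgroup of $S_q$ that contains the full stabilizer of a point is $S_q$.

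\emph{Undirected case.} Setting the weights outside a spanning tree to zero, it suffices to treat a tree. Put $z_e=1/w_e$. By Lemma~\ref{lem.tree}, the reciprocals of the eigenvalues on $\cH$ are the roots of
\[
g_C(s):=\det(sI-C\diag(z)).
\]
We show by induction on $q$ that $g_C$ is irreducible with group $S_q$ for every rational positive definite $q\times q$ matrix $C$ without zero entries. The case $q=1$ is trivial.

If $g_C$ were reducible, Gauss's lemma would give two factors in $\Q[z,s]$ that are monic of positive degree in $s$. Each $z_e$ occurs in exactly one factor, since $g_C$ has degree one in $z_e$. Each factor contains some $z_e$, because $g_C=s^q$ at $z=0$ while $s$ does not divide $g_C$. Pick $z_e$ and $z_f$ from different factors, set $s=1$, and set the other variables to zero. Then
\[
1-C_{ee}z_e-C_{ff}z_f+(C_{ee}C_{ff}-C_{ef}^2)z_ez_f
\]
is a polynomial in $z_e$ times a polynomial in $z_f$. This forces $C_{ef}=0$, a contradiction. So $g_C$ is irreducible and its group is transitive.

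Setting one $z_e$ to zero gives $s\,g_{C'}(s)$, where $C'$ is a principal submatrix of size $q-1$. By induction this polynomial is separable with group $S_{q-1}$. The two facts above complete the induction.

\emph{Directed case.} Call an edge set a \emph{branching} if it contains no directed cycle and no two edges entering the same node. The matrix forest theorem \cite{CA} gives
\[
g_{\cG}(s):=\det(I+s\cL)=\sum_{\cF\text{ branching}}s^{|\cF|}\prod_{e\in\cF}w_e .
\]
This polynomial has degree $q$, and its roots are the numbers $-1/\lambda$ for the nonzero eigenvalues $\lambda$.

Suppose that $g_{\cG}$ is a product of two factors in $\Q[w,s]$ of positive degree in $s$. Since $g_{\cG}=1$ at $w=0$, both factors can be normalized to equal $1$ there, and both contain some weight. As before, each weight occurs in exactly one factor, which partitions $\cE$ into two nonempty classes. Comparing coefficients shows that a set is a branching if and only if its intersections with both classes are branchings.

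It follows that all edges entering a given node lie in one class, and so do all edges of a directed cycle. Each edge $(j,i)$ lies on a directed cycle, so the edges entering $j$ and those entering $i$ lie in the same class. By strong connectivity there is only one class, a contradiction. Thus $g_{\cG}$ is irreducible.

We now use induction on $N$, the case $N=2$ being trivial. By specialization, we may assume that removing any edge destroys strong connectivity. In an ear decomposition no ear is then a single edge. So the last ear, or the initial cycle if there is no other ear, contains a node $i$ with exactly one incoming edge $e=(j,i)$ and exactly one outgoing edge $(i,l)$.

Form $\cG'$ by deleting $i$ and, if $l\ne j$, inserting $(j,l)$ with the weight of $(i,l)$. By minimality, $(j,l)$ was not already an edge. The graph $\cG'$ is strongly connected, and its branchings correspond to the branchings of $\cG$ that contain $e$. With $z:=1/w_e$, the expression $z\,g_{\cG}$ is a polynomial in $z$, $s$ and the other weights. At $z=0$ it equals $s\,g_{\cG'}(s)$, which has degree $q$ and, by induction, is separable with group $S_{q-1}$. Hence the group of $g_{\cG}$ is $S_q$.
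\end{proof}

\end{document}
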